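# Constrained Equilibria of Random Multiplayer Games in Linear Time

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the computation of equilibria when each player must keep its strategy in a prescribed convex set, such as the set of diversified strategies of Balcan, Blum and Chen. Such constraints exclude the small-support equilibria that make random games easy. We show that random games nevertheless remain easy to solve approximately, for any fixed number of players and for *arbitrary* convex constraints. Given a game with independent Gaussian payoffs and any fixed $\delta>0$, our algorithm reduces every player's incentive to deviate to a $\delta$ fraction of the natural payoff scale. It takes time linear in the size of the game, plus a number of projections onto the constraint sets that does not depend on the dimension. For diversified strategies the result holds for every payoff distribution on $[0,1]$. With $k$ players and $n$ actions the error is then $\delta n^{-(k-1)/2}$, an accuracy at which the known running-time guarantees are exponential.

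## KEYWORDS

Game theory; equilibrium computation; random games; diversified strategies; convex constraints; message passing

## 1 INTRODUCTION

Players are seldom free to use any mixed strategy they like. Suppose that $k$ competing funds each divide their capital among $n$ assets. A regulator may cap the weight on any one asset, limit exposure to overlapping sectors, and bound the variance of each portfolio. Every fund then optimizes over its own convex set, which may have little structure.

Balcan, Blum and Chen [1] studied the first of these constraints. They call a distribution *$\epsilon$-diversified* if no action has probability above $\frac{1}{\epsilon n}$, and write $\mathcal P_\epsilon$ for the set of such distributions. They define Nash equilibria subject to convex constraints, show that diversification can improve welfare at equilibrium, and show that it costs little in a random zero-sum game. Their algorithms compute equilibria of zero-sum games. We ask whether constrained equilibria can be found in a typical *general-sum* game.

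Without constraints, random two-player games are easy because they have equilibria of very small support [2]. Diversification forbids these. It also changes what counts as a good approximation. Against diversified opponents, the payoff of an action is an average of many random entries, and all that a diversified player can gain by deviating is of order $n^{-(k-1)/2}$. The uniform profile leaves a gain of exactly this order. The real task is to remove all but, say, one percent of it. The algorithm of Daskalakis et al. [9] takes time $n^{O(k^4\log(k/\epsilon)/\gamma^2)}$ for additive error $\gamma$, which is exponential at this scale.

We solve this task in linear time, and the shape of the constraints turns out not to matter. Fix $k\ge2$ and $\delta>0$.

- **Arbitrary convex constraints (Theorem 3.4).** Let player $i$ be confined to any compact convex set within a ball of radius $r_i$ about the origin, given by a projection oracle. With independent standard Gaussian payoff entries, all payoffs are $O(\sqrt n\,r_1\cdots r_k)$. We find an equilibrium with error $\delta\sqrt n\,r_1\cdots r_k$, using $O(\sqrt k\,\delta^{-1}\log(k/\delta))$ passes over the game and a constant number of oracle calls.
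- **Diversified strategies (Theorem 4.2).** If the sets lie in $\mathcal P_\epsilon$, the entries may come from any distribution on $[0,1]$, as in [1]. The error is then $\delta n^{-(k-1)/2}$.

The algorithm builds each strategy as a sum of nearly orthogonal increments. Each increment adds fresh noise to the other players' payoffs, and the danger is that their reactions amplify this noise forever. To prevent this, a player reacts only partly and asks for a *correction* to its payoff vector that would make the partial reaction optimal. It obtains the correction by sending its opponents a fake payoff vector, toward which they tilt their play. The key fact is that, on every convex set, a player can react so as to supply exactly as much tilt as its own corrections consume. We prove this in Section 2. In Section 3 it becomes a conservation law that forces the increments to die out.

### 1.1 Related Work

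Diversified equilibria are called strong smooth Nash equilibria in [9], where finding them to inverse-polynomial error is shown to be PPAD-hard. Unconstrained equilibria stay hard under random perturbations [4]. Algorithms for unconstrained random games appear in [2, 7], and [15] shows that the uniform profile of a random bimatrix game has error $O(\sqrt{\log n/n})$. The value of a random zero-sum game is studied in [8, 20]. Simulations and physics methods indicate that standard learning rules are often chaotic in random general-sum games, especially with many players [11, 16]. Fake loss vectors appear in [1] for a different purpose, namely keeping a learner diversified.

Building a solution from orthogonal increments is an idea from spin glass optimization [10, 12, 19]. The closest works we know are by Montanari and Subag [13], who solve random equations on a sphere, and Montanari and Zhou [14], who steer the image of a vector under a Gaussian matrix through products with the transpose. Our fake payoffs use this steering mechanism. These works treat spheres or product domains, and the success of their algorithms depends on a threshold or a variational condition. Our domains are arbitrary convex sets, and no such condition is needed.

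The control problem of Section 2.1 is a discrete form of Lagrangian mean curvature flow. Preservation of convexity under that flow is due to Smoczyk and Wang [17], and the representation of curvature flows by martingales to Soner and Touzi [18]. We prove what we need directly. We also use Gaussian conditioning as in [3] and a Lindeberg-type interpolation as in [6].

## 2 A SINGLE CONSTRAINED PLAYER

A *unit Gaussian* is a vector with law $N(0,I_n/n)$. For an $n\times n$ matrix let $|A|^2=\frac1n\operatorname{tr}A^TA$. We use three standard facts [5]. For a unit Gaussian $\xi$ and a Lipschitz map $f:\mathbb R^n\to\mathbb R^n$ with Jacobian $Df$,
$$\mathbf E[f(\xi)\xi^T]=\tfrac1n\mathbf E[Df]\quad\text{(Stein)},\qquad \mathbf E\|f-\mathbf Ef\|^2\le \mathbf E|Df|^2\quad\text{(Poincaré)}.$$
Also, a real $\Lambda$-Lipschitz function of independent unit Gaussians is within $\gamma$ of its mean except with probability $2e^{-n\gamma^2/(2\Lambda^2)}$.

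Let $\mathcal C$ be a nonempty compact convex subset of the unit ball, and let $0<\eta<1$. Define
$$v(h)=\max_{x\in\mathcal C}\ \langle h,x\rangle-\tfrac\eta2\|x\|^2,\qquad\text{so that}\qquad \nabla v(h)=\operatorname{proj}_{\mathcal C}(h/\eta).$$
The strategy $\nabla v(h)$ is within $\eta/2$ of optimal against the payoff vector $h$.

The player acts in $K$ rounds. In round $t$ it receives two independent unit Gaussians: true payoff noise $Z_t$ and a fake payoff vector $\tilde Z_t$. It answers with a strategy $x_t$ and a correction direction $U_t$. It follows a *schedule* of numbers $\ell_t,\beta_t\in[\nu,B]$, where $0<\nu\le\eta$ and $B\ge1$. Its final strategy should be the response $\nabla v(h)$ to
$$h=\sum_{t=1}^K\big(\sqrt{\ell_t}\,Z_t+\beta_tU_t\big).\tag{1}$$

Each round is divided into $N$ steps, for a large constant $N$. In Sections 2 and 3, $O(\cdot)$ in error bounds hides constants that depend on $K,\eta,\nu,B$ and the number of players. The notation $O_N(\cdot)$ also allows dependence on $N$. No constant depends on $n$ or on the convex sets.

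### 2.1 A Convex Control Problem

Call a function *admissible* if it is convex and differentiable, and its gradient is $\frac1\eta$-Lipschitz with values in $\mathcal C$. The function $v$ is admissible.

Let $w$ be admissible and let $\tau,\beta>0$. Let $\mathcal S$ be the set of symmetric matrices with spectrum in $[(1+\beta^2/\eta^2)^{-1/2},1]$, and let $\varphi(a)=\int_a^1\sqrt{1-u^2}\,du$. With $\xi$ a unit Gaussian, define
$$w^-(h)=\min_{C\in\mathcal S}\Big\{\mathbf E\,w(h+\sqrt\tau\,C\xi)+\frac{\tau}{\beta n}\operatorname{tr}\varphi(C)\Big\}.\tag{2}$$

**Lemma 2.1.** *The minimizer $C$ in (2) is unique and continuous in $h$. Put $S=(I-C^2)^{1/2}$ and $\bar H=\mathbf E\,\nabla^2w(h+\sqrt\tau C\xi)$. Then:*

*(a) $\beta\bar HC=S$;*

*(b) $w^-$ is admissible, and $\nabla w^-(h)=\mathbf E\,\nabla w(h+\sqrt\tau C\xi)$;*

*(c) $0\preceq\nabla^2w^-(h)\preceq\bar H$ wherever this Hessian exists.*

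**Proof.** Since $\varphi$ is strictly convex on $(0,1]$, the objective is strictly convex in $C$. It is also jointly convex in $(h,C)$. This gives uniqueness and continuity of the minimizer, and convexity of $w^-$.

Regard $\bar H$ as a function of $C$. It is continuous by Stein's identity, and $0\preceq\bar H\preceq I/\eta$. Hence $C\mapsto(I+\beta^2\bar H(C)^2)^{-1/2}$ maps $\mathcal S$ continuously into itself. By Brouwer's theorem it has a fixed point, which satisfies (a). By Stein's identity, the derivative of the objective in a symmetric direction $\Delta$ is
$$\tfrac\tau n\operatorname{tr}\big((\bar HC-S/\beta)\Delta\big).$$
This vanishes at the fixed point, which is therefore the minimizer.

Now freeze this $C$ and let $h$ vary. The objective becomes a smooth majorant of $w^-$ that touches it at the original $h$ and has Hessian at most $I/\eta$ everywhere. A convex function with such a majorant at every point is differentiable, with $\frac1\eta$-Lipschitz gradient. At the point of contact the gradients agree and the Hessians are ordered. The gradient is an average of points of $\mathcal C$, so it lies in $\mathcal C$. This proves (b) and (c). □

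### 2.2 The Ideal Response

Number the steps $m=1,\dots,KN$. For a step in round $t$, we use $\tau=\ell_t/N$ and $\beta=\beta_t$. Set $v_{KN}=v$ and $v_{m-1}=v_m^-$.

Let $z_m,\tilde z_m$ be independent unit Gaussians. Start at $h_0=0$ and $p_0=\nabla v_0(0)$. In step $m$, take the matrices $C,S$ of Lemma 2.1 for $w=v_m$ at the point $h_{m-1}$, and set
$$u_m=\tfrac{\sqrt\tau}{\beta}S(C\tilde z_m-Sz_m),\qquad h_m=h_{m-1}+\sqrt\tau z_m+\beta u_m,\qquad p_m=\nabla v_m(h_m).$$
Write the change in strategy as
$$p_m-p_{m-1}=d_m+e_m,\qquad d_m=\tfrac{\sqrt\tau}{\beta}S(Cz_m+S\tilde z_m).$$
The next lemma shows that the nonlinear parts $e_m$ are small in total, in every dimension.

**Lemma 2.2.** *Given the earlier steps, $e_m$ has mean zero and is uncorrelated with every linear function of $(z_m,\tilde z_m)$. In particular, $(p_m)$ is a martingale. Moreover,*
$$\sum_m\mathbf E\|e_m\|^2\le \frac{B}{\eta^2N}.$$

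**Proof.** Condition on the earlier steps. The symmetric matrices $C,S$ commute and satisfy $C^2+S^2=I$. So $\xi=Cz_m+S\tilde z_m$ and $\xi'=C\tilde z_m-Sz_m$ are independent unit Gaussians, and $h_m=h_{m-1}+\sqrt\tau C\xi$.

By Lemma 2.1(a), $d_m=\sqrt\tau\bar HC\xi$. Thus $e_m$ is a function of $\xi$ alone. It has mean zero by Lemma 2.1(b). Its Jacobian is $\sqrt\tau(H_m-\bar H)C$, where $H_m=\nabla^2v_m(h_m)$ exists almost surely because $h_m$ has a density. This Jacobian has mean zero, so Stein's identity gives the first claim.

Put $H_0=0$. The Poincaré inequality and Lemma 2.1(c) give, conditionally,
$$\mathbf E\|e_m\|^2\le\tau\,\mathbf E|H_m-\bar H|^2=\tau\big(\mathbf E|H_m|^2-|\bar H|^2\big)\le\tfrac BN\big(\mathbf E|H_m|^2-|H_{m-1}|^2\big).$$
Take expectations and sum. The sum telescopes, and $|H_{KN}|\le1/\eta$. □

We now collect steps into rounds. With sums over the steps of round $t$, let
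$$Z_t=N^{-1/2}\textstyle\sum z_m,\qquad \tilde Z_t=N^{-1/2}\sum\tilde z_m,\qquad U_t^*=\sum u_m.$$
Let $x_t^*=p_{tN}$ and $X_t^*=x_t^*-x_{t-1}^*$, with $X_0^*=x_0^*$. Then $x_K^*$ is the response to (1) with $U_t=U^*_t$.

The increments are martingale differences, so vectors among $X_t^*,U_t^*,Z_t,\tilde Z_t$ from different rounds have expected inner product zero. Within a step, each of $\|u_m\|^2$, $\|d_m\|^2$ and $\frac{\sqrt\tau}\beta\langle d_m,\tilde z_m\rangle$ has conditional mean $\tau|S|^2/\beta^2$. Lemma 2.2 therefore gives, for $t\ge1$,
$$\mathbf E\|X_t^*\|^2=\mathbf E\|U_t^*\|^2+O(1/N),\qquad \sqrt{\ell_t}\,\mathbf E\langle X_t^*,\tilde Z_t\rangle=\beta_t\,\mathbf E\|U_t^*\|^2.\tag{3}$$
The second identity is the balance between the tilt a player supplies and the correction it demands.

### 2.3 Responding with Few Projections

Solving (2) recursively would be expensive. However, $u_m$ is just $d_m$ evaluated after the quarter turn $\varrho(z,\tilde z)=(\tilde z,-z)$. This lets us replace the matrices by one equation on a scenario tree of constant size.

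Let $M=K^2N^3$. For each step $m$, take $M$ independent pairs $\zeta_{m,1},\dots,\zeta_{m,M}$ of independent unit Gaussians. A *scenario* is an element $\omega$ of $\Omega=([M]\times\mathbb Z_4)^{KN}$. If $\omega_m=(i,a)$, the scenario uses $(z_m,\tilde z_m)=\varrho^a\zeta_{m,i}$ in step $m$. Let $\omega^\circ$ be the scenario with all entries $(1,0)$.

Give the functions $\Omega\to\mathbb R^n$ the inner product averaged over $\Omega$. Let $\mathsf A_m$ average a function over the entries of $\omega$ after the $m$-th, and let $\mathsf Q_m$ replace $\omega_m=(i,a)$ by $(i,a+1)$. Define
$$\mathsf R_m=\tfrac12(\mathsf Q_m-\mathsf Q_m^{-1})\mathsf A_m,\qquad \mathsf R=\sum_m\beta\,\mathsf R_m,\qquad \mathbf w(\omega)=\sum_m\sqrt\tau\,z_m(\omega),$$
where $\beta$ and $\tau$ are those of step $m$. Each $\mathsf R_m$ is skew-symmetric, has norm at most 1, and acts only on the range of $\mathsf A_m-\mathsf A_{m-1}$. These ranges are mutually orthogonal. So $\mathsf R$ is skew-symmetric and $\|\mathsf R\|\le B$.

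---

**Algorithm 1** Responder

Let $\alpha=\eta/(\eta^2+B^2)$ and $U_0=0$. For $t=0,1,\dots,K$:

1. If $t\ge1$, receive $Z_t,\tilde Z_t$. For the steps $m$ of round $t$, draw unit Gaussians $g_m$ with average $\bar g$, and set $z_m=Z_t/\sqrt N+g_m-\bar g$. Split $\tilde Z_t$ in the same way.
2. Set $\zeta_{m,1}=(z_m,\tilde z_m)$ for all $m\le tN$. Draw all other pairs afresh.
3. Starting from $\mathbf x=0$, repeat $N$ times, projecting in each scenario:
$$\mathbf x\leftarrow\operatorname{proj}_{\mathcal C}\big(\mathbf x+\alpha(\mathbf w+\mathsf R\mathbf x-\eta\mathbf x)\big).$$
4. Output $x_t=(\mathsf A_{tN}\mathbf x)(\omega^\circ)\in\mathcal C$. If $t\ge1$, also output $U_t=\sum_{m\text{ in round }t}(\mathsf R_m\mathbf x)(\omega^\circ)$, with its coordinates clipped to $[-N/\sqrt n,N/\sqrt n]$.

Finally, output $h$ from (1) and $x=\nabla v(h)$.

---

Let $x_{-1}=0$ and $X_t=x_t-x_{t-1}$. When the inputs are independent unit Gaussians, define
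$$q_t=\mathbf E\|x_t\|^2,\qquad s_t=\mathbf E\|X_t\|^2,\qquad b_t=|\mathbf E\langle X_t,\tilde Z_t\rangle|.$$
Note that $q_t\le1$ and $b_t\le\sqrt{s_t}\le2$.

**Theorem 2.3.** *Algorithm 1 uses $O_N(1)$ projections and $O_N(n)$ other operations. The numbers $q_t,s_t,b_t$ are $O_N(1)$-Lipschitz in the schedule. If the inputs are independent unit Gaussians, then with probability $1-e^{-\Omega_N(n)}$ all of the following hold up to error $O(N^{-1/2})$:*

*(a) $x=x_K$;*

*(b) vectors among $X_t,U_t,Z_t,\tilde Z_t$ from different rounds have inner product zero;*

*(c) $\|X_t\|^2=s_t$ and $\|x_t\|^2=q_t=s_0+\dots+s_t$;*

*(d) for $t\ge1$, $\ \|Z_t\|=\|\tilde Z_t\|=1$, $\ \|U_t\|^2=s_t$, and $\langle X_t,\tilde Z_t\rangle=b_t=\beta_ts_t/\sqrt{\ell_t}$.*

**Proof.** The algorithm applies $O_N(1)$ projections, clippings and linear combinations to $O_N(1)$ unit Gaussians. The coefficients are Lipschitz in the schedule. This gives the first two claims. It also shows that every output is an $O_N(1)$-Lipschitz function of the Gaussians. By concentration and polarization, all the norms and inner products above are within $N^{-1/2}$ of their means with the stated probability.

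Step 1 produces independent unit Gaussians $z_m,\tilde z_m$, so we may run the ideal response on them. By Section 2.2, it now suffices to prove
$$\mathbf E\|x_t-x_t^*\|^2+\mathbf E\|U_t-U_t^*\|^2=O(1/N).\tag{4}$$

Fix $t$. Since $\mathsf R$ is skew-symmetric,
$$\|(1-\alpha\eta)I+\alpha\mathsf R\|^2\le(1-\alpha\eta)^2+\alpha^2B^2=\frac{B^2}{\eta^2+B^2}<1.$$
So Step 3 is a contraction and ends within $O(N^{-1/2})$ of its fixed point $\mathbf x^\infty$. The fixed point is the solution of
$$\mathbf x=\nabla v(\mathbf w+\mathsf R\mathbf x),\tag{5}$$
since both conditions say that $\mathbf w+\mathsf R\mathbf x-\eta\mathbf x$ is normal to $\mathcal C$ at $\mathbf x$.

The solution of (5) is $\frac1\eta$-Lipschitz in $\mathbf w$. Indeed, projections are firmly nonexpansive, so the differences between two solutions satisfy
$$\eta\|\Delta\mathbf x\|^2\le\langle\Delta\mathbf x,\Delta\mathbf w+\mathsf R\Delta\mathbf x\rangle=\langle\Delta\mathbf x,\Delta\mathbf w\rangle.$$

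Run the ideal response in every scenario, and let $\mathbf p=p_{KN}$. We show that $\mathbf p$ nearly solves (5). Let $f_m=\mathsf A_m\mathbf p-p_m$. Two random continuations of a scenario after step $m$ use different indices in $[M]$ at every later step, except with probability at most $KN/M$. When they do, their values of $\mathbf p$ are conditionally independent with mean $p_m$. Hence $\mathbf E\|f_m\|^2\le KN/M$.

Since $\mathsf R_mp_{m-1}=0$ and $\mathsf R_md_m=u_m$, we have $\mathsf R_m\mathbf p-u_m=\mathsf R_m(e_m+f_m)$. These functions are orthogonal for different $m$, and Lemma 2.2 gives
$$\sum_m\mathbf E\|\mathsf R_m\mathbf p-u_m\|^2\le\frac{2B}{\eta^2N}+\frac{2(KN)^2}{M}=O(1/N).$$
Now $\mathbf p=\nabla v(\mathbf w+\sum_m\beta u_m)$. So $\mathbf p$ solves (5) after a change in $\mathbf w$ of mean square $O(1/N)$, and therefore $\mathbf E\|\mathbf x^\infty-\mathbf p\|^2=O(1/N)$.

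These bounds prove (4) before clipping, on average over scenarios. Permuting the pairs of one step, or rotating all of them, preserves their joint law and commutes with the computation. These symmetries act transitively on $\Omega$, so the same bound holds at $\omega^\circ$.

Finally, each coordinate of $U_t^*$ is a sum of conditionally Gaussian martingale differences whose conditional variances total $O(1/n)$. Its fourth moment is thus $O(n^{-2})$, and clipping changes $U_t^*$ by $O(N^{-2})$ in mean square. Clipping is nonexpansive, so (4) follows. □

## 3 GENERAL-SUM GAMES

A $k$-player game is given by tensors $T_1,\dots,T_k\in(\mathbb R^n)^{\otimes k}$. Player $i$ receives the payoff $\langle T_i,x_1\otimes\dots\otimes x_k\rangle$. A vector of player $l$ always occupies slot $l$ of a tensor product. We write $x_{-i}=\bigotimes_{l\ne i}x_l$ and $x_{-ij}=\bigotimes_{l\ne i,j}x_l$. If $\psi$ occupies all slots but one, then $T[\psi]\in\mathbb R^n$ is the contraction of $T$ with $\psi$.

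**Definition 3.1.** A profile $x\in\mathcal C_1\times\dots\times\mathcal C_k$ is a *$\gamma$-equilibrium subject to $\mathcal C_1,\dots,\mathcal C_k$* if $\langle T_i[x_{-i}],x_i'-x_i\rangle\le\gamma$ for every $i$ and every $x_i'\in\mathcal C_i$.

The sets $\mathcal C_i$ are nonempty, compact and convex, and are fixed before the payoffs are drawn. We count real arithmetic operations and Gaussian samples at unit cost. Until Theorem 3.4 we assume that the sets lie in the unit ball.

Given $\eta$, let $K$ be the least even integer with $k(1+2\eta/\sqrt k)^{-K/2}\le\eta^2/3$. Set
$$\sqrt\nu=\frac{\eta^3}{9kK},\qquad B=1+\frac{2k}{\sqrt\nu}.$$
We write $Y\simeq Y'$ if $\|Y-Y'\|\le\varepsilon_N$ with probability $1-e^{-\Omega_N(n)}$, where $\varepsilon_N$ depends only on $k,\eta,N$ and tends to zero as $N\to\infty$.

### 3.1 Balanced Schedules

Each player $i$ runs its own copy of Algorithm 1, and we add the index $i$ to its quantities. With $q_{l,-1}=0$, define for $i\ne j$
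$$\kappa_{ij,t}=\prod_{l<i,\ l\ne j}q_{l,t}\prod_{l>i,\ l\ne j}q_{l,t-1}\ \in[0,1].$$
Call the schedules *balanced* if
$$\ell_{j,t+1}\simeq\nu+\sum_{i\ne j}\kappa_{ij,t}\,s_{i,t}\qquad(0\le t<K),\tag{6}$$
$$\beta_{i,t}\simeq\eta+\sum_{j\ne i}\kappa_{ij,t}\frac{b_{j,t+1}}{\sqrt{\ell_{j,t+1}}}\qquad(1\le t\le K),\tag{7}$$
where the sum in (7) is omitted for $t=K$. Equation (6) says that each player expects the amount of noise its opponents will create. Equation (7) says that it asks for the correction they will supply, plus a small excess $\eta$. This excess makes the increments decay.

**Lemma 3.2.** *Balanced schedules can be found with probability $1-e^{-\Omega_N(n)}$, using $O_N(1)$ runs of Algorithm 1 and no access to the payoffs. Balanced schedules satisfy*
$$\sum_is_{i,K}\le\tfrac23\eta^2+\varepsilon_N,\qquad\text{where }\varepsilon_N\to0.$$

**Proof.** The right sides of (6) and (7) define an $O_N(1)$-Lipschitz map from $[\nu,B]^{2kK}$ into itself. It has a fixed point by Brouwer's theorem. So some point of a grid of size $O_N(1)$ is moved by at most $N^{-1/2}$. By Theorem 2.3, one run per player on simulated inputs evaluates the map at a grid point to within $O(N^{-1/2})$. We take the grid point that appears to move least.

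For the second claim we omit errors that vanish as $N\to\infty$, since they enter a number of inequalities that does not depend on $N$. By Theorem 2.3(d), we may write
$$c_t=\sum_i\beta_{i,t}s_{i,t}=\sum_i\sqrt{\ell_{i,t}}\,b_{i,t},\qquad c_{K+1}=0.$$
Let $\bar s_t=\sum_is_{i,t}$. Multiply (7) by $s_{i,t}$, sum over $i$, and use (6):
$$c_t=\eta\bar s_t+\sum_jb_{j,t+1}\frac{\ell_{j,t+1}-\nu}{\sqrt{\ell_{j,t+1}}}\ \ge\ \eta\bar s_t+c_{t+1}-2k\sqrt\nu.$$
This is the conservation law. Summing it shows that $\sigma_t=\bar s_t+\dots+\bar s_K$ satisfies $\eta\sigma_t\le c_t+2kK\sqrt\nu$.

On the other hand, $b_{i,t}\le\sqrt{s_{i,t}}$ and $\ell_{i,t}\le\nu+\bar s_{t-1}$. Hence
$$c_t\le\sqrt{k\,\bar s_t(\nu+\bar s_{t-1})}\le\tfrac{\sqrt k}{2}(\bar s_{t-1}+\bar s_t+\nu).$$
Since $\sigma_{t+1}\le\sigma_t$, the choice of $\nu$ gives, for $1\le t<K$,
$$\eta\sigma_{t+1}\le\tfrac{\sqrt k}2(\sigma_{t-1}-\sigma_{t+1})+\eta^3/3.$$
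Equivalently,
$$(1+2\eta/\sqrt k)(\sigma_{t+1}-\eta^2/3)\le\sigma_{t-1}-\eta^2/3.$$
We have $\sigma_0=\sum_iq_{i,K}\le k$. Iterating $K/2$ times gives $\sigma_K\le\frac23\eta^2$. □

### 3.2 True and Fake Payoff Vectors

Let $G_i=T_i/\sqrt n$. Algorithm 2 builds the responders' inputs from the game. The true input of player $j$ comes from its own payoffs, and its fake input comes from the payoffs of its opponents.

---

**Algorithm 2** Equilibrium through fake payoffs

Find balanced schedules, and start one responder for each player. For $t=0,\dots,K-1$:

1. For each $i$, let $\bar X_{i,t}$ be the part of $X_{i,t}$ orthogonal to $\bar X_{i,0},\dots,\bar X_{i,t-1}$. Replace it by $0$ if its norm is below $1/\log N$. Define $\bar U_{i,t}$ from the $U$'s in the same way. Let $\bar x_{i,t}=\sum_{r\le t}\bar X_{i,r}$ and $\bar x_{i,-1}=0$. Let $P_{i,t}$ be the projection onto the span of all $\bar X_{i,r},\bar U_{i,r}$ with $r\le t$.

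2. For $i\ne j$, let
$$y_{ij,t}=\bigotimes_{l<i,\,l\ne j}\bar x_{l,t}\ \otimes\bigotimes_{l>i,\,l\ne j}\bar x_{l,t-1}.$$
For each $j$, let
$$\psi_{j,t}=\sum_{i\ne j}\bar X_{i,t}\otimes y_{ij,t},\qquad\lambda_{j,t}=\nu+\|\psi_{j,t}\|^2,\qquad\tilde\lambda_{j,t}=\nu+\sum_{i\ne j}\|\bar U_{i,t}\otimes y_{ij,t}\|^2.$$

3. For each $j$, draw new unit Gaussians $\xi_1,\dots,\xi_4$, and give responder $j$ the inputs
$$Z_{j,t+1}=(I-P_{j,t})\frac{G_j[\psi_{j,t}]+\sqrt\nu\,\xi_1}{\sqrt{\lambda_{j,t}}}+P_{j,t}\xi_2,$$
$$\tilde Z_{j,t+1}=(I-P_{j,t})\frac{\sum_{i\ne j}G_i[\bar U_{i,t}\otimes y_{ij,t}]+\sqrt\nu\,\xi_3}{\sqrt{\tilde\lambda_{j,t}}}+P_{j,t}\xi_4.$$

Return the responders' final strategies $x_i=\operatorname{proj}_{\mathcal C_i}(h_i/\eta)$.

---

The terms of $\psi_{j,t}$ are mutually orthogonal, and they telescope:
$$\psi_{j,t}=\bar x_{-j,t}-\bar x_{-j,t-1}.\tag{8}$$

Let $\mathbf G$ be one long vector whose blocks are $G_1,\dots,G_k$ and all the noise vectors $\xi_1,\xi_3$. The first term of each input is a *measurement* $\mathcal A^*\mathbf G$, where $\mathcal A$ is an isometry defined on $\ker P_{j,t}$.

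- For $Z_{j,t+1}$, the vector $\sqrt{\lambda_{j,t}}\,\mathcal Aw$ has $w\otimes\psi_{j,t}$ in block $G_j$.
- For $\tilde Z_{j,t+1}$, the vector $\sqrt{\tilde\lambda_{j,t}}\,\mathcal Aw$ has $w\otimes\bar U_{i,t}\otimes y_{ij,t}$ in each block $G_i$ with $i\ne j$.

In both cases it also has $\sqrt\nu\,w$ in the measurement's own noise block, and is zero elsewhere.

**Lemma 3.3.** *Suppose that all payoff entries are independent $N(0,1)$ variables. Then the inputs are independent unit Gaussians, independent of the responders' private randomness. Given the measurements and all randomness outside $\mathbf G$,*
$$\mathbf G\ \overset{d}{=}\ \sum_{\mathcal A}\mathcal A\mathcal A^*\mathbf G+(I-\Pi)\mathbf G',\tag{9}$$
*where $\Pi$ projects onto the sum of the ranges of the maps $\mathcal A$, and $\mathbf G'$ is an independent copy of $\mathbf G$.*

**Proof.** We check that the ranges are mutually orthogonal. Take two measurements, indexed by $(j,t)$ and $(j',t')$ with $t\ge t'$. Their noise blocks differ.

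If $j\ne j'$, then slot $j$ holds a vector of $\ker P_{j,t}$ in the first and vectors in the range of $P_{j,t}$ in the second. If $j=j'$ and exactly one is fake, they use different payoff blocks. If $j=j'$ and they are of the same kind, then $t>t'$. In that case orthogonality holds because $\bar X_{i,t}$ is orthogonal to the earlier $\bar X_{i,r}$, and $\bar U_{i,t}$ to the earlier $\bar U_{i,r}$.

The coordinates of $\mathbf G$ are independent $N(0,1/n)$ variables, and each $\mathcal A$ is determined by earlier measurements and independent randomness. By induction, each measurement is conditionally distributed as a unit Gaussian projected onto $\ker P_{j,t}$, and the unmeasured part of $\mathbf G$ remains an independent Gaussian. The terms $P_{j,t}\xi_2$ and $P_{j,t}\xi_4$ supply the missing coordinates. □

### 3.3 Reaching Equilibrium

We can now prove the main result.

**Theorem 3.4.** *Fix $k\ge2$ and $\delta\in(0,1)$. For each $i$, let $\mathcal C_i\subseteq\{x\in\mathbb R^n:\|x\|\le r_i\}$ be any nonempty compact convex set, and let all payoff entries be independent $N(0,1)$ variables. There is an algorithm that, with probability $1-e^{-\Omega(n)}$, returns a*
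$$\delta\sqrt n\,r_1\cdots r_k\text{-equilibrium subject to }\mathcal C_1,\dots,\mathcal C_k.$$
*It makes $O(\sqrt k\,\delta^{-1}\log(k/\delta))$ rounds of $O(k^2)$ tensor contractions, with absolute implied constants. It also uses $O_{k,\delta}(1)$ projections and $O_{k,\delta}(n)$ other operations. The failure exponent depends only on $k$ and $\delta$.*

**Proof.** By multilinearity we may assume $r_i=1$. Run Algorithm 2 with $\eta=\delta/7$. We show that if the constant $N$ is large enough, then with the stated probability
$$\|G_i[x_{-i}]-h_i\|\le3\eta\qquad\text{for all }i.\tag{10}$$
Since $x_i$ is within $\eta/2$ of optimal against $h_i$, it follows that no player can gain more than $(\eta/2+6\eta)\sqrt n\le\delta\sqrt n$.

By Lemma 3.3, Theorem 2.3 applies to every responder. In Step 1, each nonzero vector $\bar X_{i,r}$, once normalized, is a combination of $X_{i,0},\dots,X_{i,r}$ with coefficients at most $(\log N)^{O(1)}$. By Theorem 2.3(b), orthogonalization therefore changes $X_{i,t}$ by at most $N^{-1/2}(\log N)^{O(1)}$. Discarding a short vector changes it by at most $1/\log N$ more. Thus $\bar X_{i,t}\simeq X_{i,t}$, and likewise $\bar U_{i,t}\simeq U_{i,t}$.

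Each $P_{j,t}$ has rank at most $2K$. So the measurements $Z^\perp_{j,t+1}=(I-P_{j,t})Z_{j,t+1}$ and $\tilde Z^\perp_{j,t+1}=(I-P_{j,t})\tilde Z_{j,t+1}$ satisfy $Z^\perp\simeq Z$ and $\tilde Z^\perp\simeq\tilde Z$.

Contract block $G_i$ of (9) with $x_{-i}$. This writes $G_i[x_{-i}]=F_i+F_i'$ as the sum of a measured part and an unmeasured part.

*The measured part* is exactly
$$F_i=\sum_{t=0}^{K-1}\frac{\langle\psi_{i,t},x_{-i}\rangle}{\sqrt{\lambda_{i,t}}}Z^\perp_{i,t+1}+\sum_{t=1}^{K-1}\sum_{j\ne i}\frac{\langle y_{ij,t},x_{-ij}\rangle\,\langle\tilde Z^\perp_{j,t+1},x_j\rangle}{\sqrt{\tilde\lambda_{j,t}}}\,\bar U_{i,t}.$$
Theorem 2.3 gives
$$\langle\bar x_{l,t},x_l\rangle\simeq\|\bar x_{l,t}\|^2\simeq q_{l,t},\qquad\langle\bar X_{l,t},x_l\rangle\simeq\|\bar X_{l,t}\|^2\simeq s_{l,t},\qquad\langle\tilde Z^\perp_{j,t},x_j\rangle\simeq b_{j,t}.$$
Hence $\langle y_{ij,t},x_{-ij}\rangle\simeq\|y_{ij,t}\|^2\simeq\kappa_{ij,t}$. By (6),
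$$\langle\psi_{i,t},x_{-i}\rangle\simeq\ell_{i,t+1}-\nu,\qquad\lambda_{i,t}\simeq\ell_{i,t+1}.$$
For $t\ge1$ we also have $\|\bar U_{i,t}\|^2\simeq s_{i,t}$, so $\tilde\lambda_{j,t}\simeq\ell_{j,t+1}$. All denominators are at least $\sqrt\nu$, so we may substitute. Using (7),
$$F_i\simeq\sum_{t=1}^K\Big(\sqrt{\ell_{i,t}}-\frac{\nu}{\sqrt{\ell_{i,t}}}\Big)Z_{i,t}+\sum_{t=1}^K(\beta_{i,t}-\eta)U_{i,t}.$$
Comparing with (1),
$$h_i-F_i\simeq\sum_t\frac{\nu}{\sqrt{\ell_{i,t}}}Z_{i,t}+\eta\sum_tU_{i,t}.$$
By Theorem 2.3, up to vanishing errors the first term has norm at most $\sqrt{K\nu}\le\eta/9$, and the second has norm at most $\eta$. So $\|h_i-F_i\|\le2\eta$ for large $N$.

*The unmeasured part* $F_i'$ is conditionally a centered Gaussian vector with covariance at most $I/n$. Its conditional mean square norm is
$$\frac1n\sum_w\|(I-\Pi)(w\otimes x_{-i})\|^2,$$
where $w$ runs over an orthonormal basis and $w\otimes x_{-i}$ is placed in block $G_i$. Choose the basis so that all but at most $2K$ of its vectors lie in $\ker P_{i,K-1}$. The exceptional vectors contribute at most $2K/n$.

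For any other $w$, sum the vectors $\sqrt{\lambda_{i,t}}\,\mathcal Aw$ over the true inputs of player $i$. The sum lies in the range of $\Pi$. By (8), it has $w\otimes\bar x_{-i,K-1}$ in block $G_i$ and $\sqrt\nu\,w$ in $K$ noise blocks. Its squared distance from $w\otimes x_{-i}$ is
$$K\nu+\|x_{-i}-\bar x_{-i,K-1}\|^2\simeq K\nu+\prod_{l\ne i}q_{l,K}-\prod_{l\ne i}q_{l,K-1}.$$
Up to vanishing errors this is at most $K\nu+\sum_ls_{l,K}$. By Lemma 3.2, it is below $0.7\eta^2$ for large $N$. Gaussian concentration now gives $\|F_i'\|\le\eta$ with probability $1-e^{-\Omega(n)}$.

This proves (10). The operation counts follow from Theorem 2.3, Lemma 3.2 and the choice of $K$. □

Each contraction takes $O(n^k)$ operations. Apart from the projections, the running time is therefore linear in the size of the game.

## 4 DIVERSIFIED STRATEGIES

We now return to the setting of [1], with diversified strategies and an arbitrary payoff distribution. Algorithm 2 sees the game only through contractions with added noise. When strategies are diversified, each payoff entry has little weight in a contraction. We show that an event that is very unlikely for Gaussian payoffs is then unlikely for all bounded payoff distributions.

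A *flat query* to slot $j$ specifies tensors $\psi_1,\dots,\psi_k$ on the other slots, with entries of absolute value at most $\mu=O(n^{-(k-1)/2})$. It returns $\sum_iT_i[\psi_i]+g$, where $g\sim N(0,I_n)$ is new noise. In this section, implied constants may depend on everything that is fixed as $n\to\infty$.

**Lemma 4.1.** *Let $D$ be a distribution with mean 0, variance 1 and support in $[-\rho,\rho]$. Consider a randomized procedure that makes $O(1)$ adaptive flat queries to a fixed sequence of slots. Let $\mathcal E$ be an event determined by the answers and the procedure's private randomness. If $\Pr[\mathcal E]\le e^{-n^{2/3}}$ for independent $N(0,1)$ payoffs, then for large $n$ we have $\Pr[\mathcal E]\le e^{-n^{3/5}}$ for independent payoffs drawn from $D$.*

**Proof.** Let $\Phi(T)=\Pr[\mathcal E\mid T]$. In query $r$, a payoff entry $e$ affects one coordinate of the answer, with a coefficient $a_{r,e}$ satisfying $|a_{r,e}|\le\mu$. Let $g_{r,e}$ be the noise in that coordinate. Adding $u$ to entry $e$ multiplies the joint density of the answers by
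$$\Lambda_e(u)=\exp\sum_r\big(u\,a_{r,e}g_{r,e}-u^2a_{r,e}^2/2\big).$$
Thus the third derivative of $\Phi$ in entry $e$, at the shifted point, equals $\mathbf E[1_{\mathcal E}\Lambda_e'''(u)\mid T]$.

Put $W_e=\mu\sum_r(1+|g_{r,e}|)$. For $|u|\le\rho$ and large $n$, the first two derivatives of the exponent are bounded by $W_e$ and $W_e^2$. Hence $|\Lambda_e'''(u)|\le4W_e^3e^{\rho W_e}$.

Let $T^D$ and $T^G$ be independent games with the two payoff laws, and let
$$\pi(\theta)=\mathbf E\,\Phi\big(\sqrt\theta\,T^D+\sqrt{1-\theta}\,T^G\big).$$
Gaussian integration by parts gives
$$\pi'(\theta)=\tfrac12\sum_e\mathbf E\big[\theta^{-1/2}T_e^D\,\partial_e\Phi-\partial_e^2\Phi\big].$$
Expand each summand about $T_e^D=0$. Since $D$ has mean 0 and variance 1, the terms with first and second derivatives cancel. The remainders are bounded multiples of third derivatives at points where entry $e$ is shifted by at most $\rho$. Therefore
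$$|\pi'(\theta)|\le O(1)\,\mathbf E[1_{\mathcal E}\,\Xi],\qquad\Xi=\sum_eW_e^3e^{\rho W_e},$$
where the procedure is run on the interpolated game.

The $\ell_3$ norm of the $O(n)$ noise coordinates is 1-Lipschitz and has mean $O(n^{1/3})$. So it is $O(n^{1/3})$ except with probability $e^{-2n^{2/3}}$. When this bound holds, every $W_e$ is at most 1. Each noise coordinate is shared by $kn^{k-1}$ entries, so then
$$\Xi=O(\mu^3n^k)=O(n^{(3-k)/2})=O(\sqrt n).$$
Also $\mathbf E\,\Xi^2=n^{O(1)}$. Applying Cauchy–Schwarz on the exceptional event gives
$$\pi'(\theta)\le O(\sqrt n)\,\pi(\theta)+n^{O(1)}e^{-n^{2/3}}.$$
By Gronwall's inequality, $\pi(1)\le e^{O(\sqrt n)-n^{2/3}}\le e^{-n^{3/5}}$. □

**Theorem 4.2.** *Fix $k\ge2$, $\epsilon,\delta\in(0,1)$, and any distribution $D$ on $[0,1]$. Let all payoffs of a $k$-player game with $n$ actions per player be drawn independently from $D$. Let $\mathcal C_1,\dots,\mathcal C_k$ be any nonempty compact convex subsets of $\mathcal P_\epsilon$. For large $n$, with probability at least $1-e^{-\sqrt n}$, one can find a*
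$$\delta n^{-(k-1)/2}\text{-equilibrium subject to }\mathcal C_1,\dots,\mathcal C_k$$
*using $O(n^k)$ operations and $O(1)$ projections. If every $\mathcal C_i=\mathcal P_\epsilon$, the total time is $O(n^k)$.*

**Proof.** We may assume that $D$ is not a point mass. Standardize the payoffs. Subtracting the mean changes no incentive, since strategies are probability distributions. Dividing by the standard deviation only increases incentives.

Every $\epsilon$-diversified strategy has norm at most $r=(\epsilon n)^{-1/2}$. Divide the sets by $r$, and run Algorithm 2 with $\eta=\delta\epsilon^{k/2}/11$.

Points of the rescaled sets have coordinates $O(n^{-1/2})$, and so do the clipped vectors $U_{i,t}$. Step 1 divides only by norms of at least $1/\log N$, so the same is always true of $\bar X_{i,t}$ and $\bar U_{i,t}$. After multiplication by $\sqrt{n/\nu}$, the numerators in Step 3 are therefore answers to flat queries.

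For the analysis, add $k$ final flat queries that reveal $G_i[x_{-i}]+\sqrt\nu\,\xi$, each with a new unit Gaussian $\xi$. Let $\mathcal E$ be the event that for some $i$ this vector is more than $4\eta$ from $h_i$. The added noise has norm at most $\eta$ except with probability $e^{-\Omega(n)}$. So by (10), $\Pr[\mathcal E]\le e^{-\Omega(n)}$ for Gaussian payoffs.

By Lemma 4.1, $\Pr[\mathcal E]\le e^{-n^{3/5}}$ for our payoffs. Hence, with probability at least $1-e^{-\sqrt n}$, we have $\|G_i[x_{-i}]-h_i\|\le5\eta$ for all $i$. No player can then gain more than
$$(\eta/2+10\eta)\sqrt n\,r^k\le\delta n^{-(k-1)/2}.$$
Finally, projection onto $\mathcal P_\epsilon$ takes $O(n\log n)$ time by sorting. □

## 5 CONCLUSION

Convex constraints can remove the easy equilibria of a random game, but they do not make approximate equilibria hard to find. For any fixed number of players and any convex strategy sets, every fixed accuracy on the natural scale can be reached in linear time and with a constant number of projections. For diversified strategies this holds for every bounded payoff distribution.

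The number of passes over the game is nearly linear in $1/\delta$. The number of projections, although independent of $n$, grows very quickly with $1/\delta$. We leave open whether that dependence can be made polynomial, and whether *exact* diversified equilibria of random games can be found efficiently. Correlated payoffs and constraints that couple different players are also outside the scope of our proof.
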